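# LOWER BOUNDS FOR THE RATE OF SIMULATED ANNEALING WITH AN ARBITRARY I.I.D. NOISE

Claude

*Autonomous unpublished manuscript*

> With Gaussian noise, the annealing algorithm of Gelfand and Mitter converges at rate $1/\ln n$. We ask whether another i.i.d. noise does better, when the gains are monotone and the steps $\gamma_n$ vary regularly with exponent in $(-1,0]$. If $\gamma_n\ln n\to0$, none does. A scheme that succeeds on all potentials below a given critical depth obeys a lower bound of order $1/\ln n$, on the quadratic potential and along a subsequence. For exponents in $(-1,-\frac12)$, the constant is the one attained by Pelletier. For general steps, a scheme that succeeds at every depth cannot have mean error $o(n^{-\epsilon\gamma_n}/\ln n)$. Conversely, for a class of steps decreasing more slowly than $1/\ln n$, every rate $n^{-o(\gamma_n)}$ is attained by a scale mixture of Gaussian laws. The potentials have quadratic growth, a Lipschitz gradient, finitely many critical points and nondegenerate global minima.

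## 1. Introduction

The global minima of a function $V\colon\mathbb R^d\to\mathbb R$ can be sought with the recursion

$$Z_{n+1}=Z_n-\gamma_n\nabla V(Z_n)+\sigma_n\xi_{n+1}.\tag{1.1}$$

The user chooses the deterministic gains $(\gamma_n)$ and $(\sigma_n)$, and the law of the i.i.d. noise $(\xi_n)$. We call this triple a *scheme*, and we set $v(n)=\gamma_n/\sigma_n^2$.

For standard Gaussian noise, Gelfand and Mitter [5] proved convergence to the global minima when $v$ grows slowly enough. For nondegenerate global minima, Pelletier [12] obtained the rate:

$$4v(n)[V(Z_n)-\inf V]\Rightarrow\chi^2(d).\tag{1.2}$$

Her assumptions require $v(n)=O(\ln n)$. She concluded that annealing cannot beat the rate $1/\ln n$, and raised the problem of accelerating it.

Logarithmic cooling is known to be necessary for finite Metropolis chains [6] and for diffusions [7]. Recent work on discrete-time algorithms [15, 17] sharpens the estimates for Gaussian noise. Faster methods use the values of $V$, through a state-dependent noise [1] or an acceptance rule [14], or they use restarts [10]. These results do not say what (1.1) itself can achieve when the law of the noise is free. We show that the answer depends on the size of $\gamma_n\ln n$.

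**1.1. *Small steps.*** Suppose that $\gamma_n\ln n\to0$ and that $(\gamma_n)$ varies regularly with exponent $-\alpha$, $0\le\alpha<1$. Consider a scheme with monotone gains that finds the global minimum of every potential of critical depth less than $H$. Theorem 1 shows that, for $V(z)=\|z\|^2/2$,

$$\limsup_{n\to\infty}\,(\ln n)\,E\,V(Z_n)\ge\frac{Hd}{2(1-\alpha)},$$

and gives corresponding bounds in distribution. For $\frac12<\alpha<1$, (1.2) matches them, constant included.

The inequality requires nothing of the law of the noise. It may be asymmetric, have no moment, or have a different tail at each scale, so there is no large deviation principle to work with. For Lévy noises with regular tails, exits from a well are known to be governed by its width rather than its depth; see Imkeller, Pavlyukevich and Wetzel [9], and [11, 16] for the consequences in optimization. We borrow this idea, together with the splitting into small and large jumps. Instead of evaluating exit probabilities, we compare those of two wells directly. If the large jumps can carry the algorithm out of a wide shallow well, then a fraction of them, placed closer together in time, carry it out of a narrow deep well about as often or more.

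**1.2. *Large steps.*** Moving jumps closer together requires enough steps per unit of time. For general steps, the comparison only excludes a mean error $o(n^{-\epsilon\gamma_n}/\ln n)$ (Theorem 2). This loss is real. For a class of steps decreasing more slowly than $1/\ln n$, we construct an i.i.d. noise for which (1.2) holds with $v(n)$ larger than any prescribed sequence $n^{o(\gamma_n)}$ (Theorem 3). Its rare large values select the well, while its variance sets the fluctuations inside the well. Thus, when the steps are free, every subpolynomial rate in expectation is attainable and no polynomial rate is (Corollary 4).

## 2. Main results

**2.1. *Lower bounds.*** The following assumptions hold throughout.

**(A1) Assumptions about the potentials.** The class $\mathscr V$ consists of the $C^2$ functions $V\colon\mathbb R^d\to\mathbb R$, normalized by $\inf V=0$, such that:

(i) $\nabla V$ is Lipschitz and has finitely many zeros;

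(ii) $V(z)\to\infty$ and $\liminf\|\nabla V(z)\|^2/V(z)>0$ as $\|z\|\to\infty$;

(iii) $D^2V$ is positive definite on $\operatorname{Argmin}V$.

The *critical depth* of $V$ is $\sup_z\inf_\phi[\max V\circ\phi-V(z)]$, where $\phi$ ranges over the continuous paths from $z$ to $\operatorname{Argmin}V$. For $H>0$, $\mathscr V_H$ is the set of $V\in\mathscr V$ with a single global minimizer and critical depth less than $H$. It contains $V_0(z)=\|z\|^2/2$.

**(A2) Assumptions about the schemes.**

(i) The vectors $\xi_n$ are i.i.d.

(ii) The gains are positive, nonincreasing and tend to zero.

(iii) $(\gamma_n)$ varies regularly with exponent $-\alpha$, where $0\le\alpha<1$.

Put $\ell_n=(1-\alpha)\ln n$. A scheme is *consistent* for $V$ if $V(Z_n)\to0$ in probability for every deterministic $Z_0$.

**COMMENTS ON THE ASSUMPTIONS.** (a) The members of $\mathscr V$ satisfy assumption (A2.1) of [12].

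(b) The sequence $(\sigma_n)$ need not vary regularly, and $v$ need not be monotone.

**THEOREM 1** (Lower bound for small steps). *Consider a scheme with $\gamma_n\ln n\to0$ that is consistent for every $V\in\mathscr V_H$. Run it on $V_0$ from any point.*

(i) *For every unit vector $e$, every real sequence $(y_n)$ and every $y>0$,*
$$\limsup_n P\big(\sqrt{\ell_n}\,|\langle e,Z_n\rangle-y_n|>y\big)\ge P\big(|\mathscr N(0,H)|>y\big).$$

(ii) $\limsup_n\ell_nE\,V_0(Z_n)\ge Hd/2$.

(iii) *If $E\|\xi_1\|^2<\infty$, then for every $y>0$,*
$$\limsup_nP\big(2\ell_nV_0(Z_n)>Hy\big)\ge P(\chi^2(d)>y).$$

**REMARKS.** (a) When the global minimizer is unique, the constant $\Lambda$ of [12] is twice the critical depth; see [7, 8]. Take $\frac12<\alpha<1$, Gaussian noise and $v(n)=\ell_n/(2H)$. Theorem 3(i) of [12] then gives $2\ell_nV(Z_n)/H\Rightarrow\chi^2(d)$ for every $V\in\mathscr V_H$. For this scheme, (iii) is an equality.

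(b) For Gaussian noise and $v(n)=c\ln n$, Theorem 1 forces $c\le(1-\alpha)/(2H)$. The factor $1-\alpha$ is therefore also needed at $\alpha=\frac12$, where assumption (A2.3.2) of [12] is printed without it.

**THEOREM 2** (Lower bound for general steps). *Consider a scheme with $E\|\xi_1\|^2<\infty$ that is consistent for every $V\in\mathscr V$. Run it on $V_0$ from any point. Then there is no $\epsilon>0$ for which*
$$n^{\epsilon\gamma_n}(\ln n)\,V_0(Z_n)\to0\quad\text{in probability}.$$

**2.2. *Attainable rates with large steps.***

**(A3) Additional assumptions about the steps.** The sequence $(\gamma_n)$ varies slowly and is constant on each interval $[2^i,2^{i+1})$. For some $a_0<1$, $\gamma_n\ge(\ln n)^{-a_0}$ for large $n$.

**THEOREM 3** (Acceleration). *Let the steps satisfy* (A2) *and* (A3), *and let $w(n)\ge1$ satisfy $\ln w(n)=o(\gamma_n\ln n)$. There is a scheme with these steps that has the following properties.*

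(i) *The law of $\xi_1$ is a scale mixture of centered Gaussian laws, with covariance $I$ and moments of all orders.*

(ii) *The sequence $v$ is nondecreasing and slowly varying, and $v(n)\ge w(n)$ for large $n$.*

(iii) *For every $V\in\mathscr V$ and every deterministic $Z_0$,*
$$4v(n)V(Z_n)\Rightarrow\chi^2(d),\qquad 4v(n)E\,V(Z_n)\to d.$$

Say that a scheme *attains* $w$ if $\sup_nw(n)E\,V(Z_n)<\infty$ for every $V\in\mathscr V$ and every deterministic $Z_0$.

**COROLLARY 4** (Optimal rates in expectation). (i) *Fix steps satisfying* (A2) *and* (A3). *Every $w(n)=n^{o(\gamma_n)}$ is attained by some scheme with these steps. No such scheme attains $n^{\epsilon\gamma_n}$ with $\epsilon>0$.*

(ii) *Every $w(n)=n^{o(1)}$ is attained by some scheme satisfying* (A2). *No such scheme attains $n^\epsilon$ with $\epsilon>0$.*

**REMARKS.** (a) The scheme of Theorem 3 needs no bound on the critical depth. It is an asymptotic construction, and we make no claim about its practical efficiency.

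(b) We do not determine the optimal rate for steps between the ranges of Theorems 1 and 3, such as $\gamma_n=1/\ln n$. Only Theorem 2 applies to them.

## 3. Proofs

Section 3.1 states two propositions, proved in Sections 3.2 and 3.3. The first yields Theorems 1 and 2 (Sections 3.4 and 3.5), and the second yields Theorem 3 (Section 3.6). Corollary 4 is proved in Section 3.7. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.1. *Preliminary results*

**3.1.1. *Failure on a double well.*** Fix a unit vector $e$. Put $\xi^e_n=\langle e,\xi_n\rangle$ and $\zeta_n=\sigma_n\xi^e_{n+1}$. When $V=V_0$, the coordinate $Q_n=\langle e,Z_n\rangle$ satisfies

$$Q_{n+1}=(1-\gamma_n)Q_n+\zeta_n.\tag{3.1}$$

For $0<x<1/200$, choose a smooth function $W$ on $\mathbb R$ such that:

- $W(0)=0$, $W''(0)>0$ and $W(x)=2$;
- $W'<0$ on $(-\infty,0)\cup(x,1+x)$, and $W'>0$ on $(0,x)\cup(1+x,\infty)$;
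- $|W'|\le4/x$ on $[-5x,5x]$;
- $W'\ge-1$ on $[x,1+x]$, and $W'=-1$ on $[2x,1]$;
- $W'(z)=z+z^{1/3}$ for $|z|\ge2$.

Thus $W$ has a narrow global well at $0$ and a wide local well at $1+x$, with $W(1+x)\ge1$. For $F>0$, set

$$V_\pm(z)=F\,W(\pm\langle e,z\rangle)+\tfrac12\big(\|z\|^2-\langle e,z\rangle^2\big).$$

These potentials have critical depth at most $F$, and belong to $\mathscr V_H$ for every $H>F$.

**PROPOSITION 5.** *Given $K>0$ and $0<\rho<1$, there is $x$ for which the following holds for every $F>0$. Suppose that a scheme is consistent for $V_0$ and that, for large $n$,*

$$E\min(\zeta_n^2,\ell_n^{-1})\le KF\gamma_n/\ell_n,\tag{3.2}$$

$$E\min(\zeta_n^2,\ell_n^{-7/4})\le2\rho F\gamma_n/\ell_n.\tag{3.3}$$

*Suppose also that one of the following holds:*

(a) $\gamma_n\ln n\to0$;

(b) *$E\zeta_n^2=o(\gamma_nn^{-\epsilon\gamma_n}/\ln n)$ for some $\epsilon\ge200F/x^2$.*

*Then the scheme is inconsistent for $V_+$ or for $V_-$.*

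**3.1.2. *A homogeneous chain.*** For $V\in\mathscr V$, consider

$$X_{t+1}=X_t-\gamma\nabla V(X_t)+\sqrt{2\gamma/\beta}\,A_{t+1}G_{t+1}.\tag{3.4}$$

Here $(G_t)$ is i.i.d. with law $\mathscr N(0,I)$, and $(A_t)$ is an independent i.i.d. sequence in $(0,1]$ with $p=P(A_t=1)>0$.

**PROPOSITION 6.** *Let $0<\delta<\frac12$ be such that $V$ has no critical value in $(0,2\delta]$. There are $c,C>0$, depending only on $V$ and $\delta$, such that the following holds whenever $\gamma\le c$ and $\ln(1/(p\gamma))\le c\gamma\beta$.*

(i) *If $V(z)\le\delta$, then $P_z(V(X_t)>2\delta)\le e^{-c\beta}$ for all $t\ge0$, and $P_z(V(X_t)>\delta)\le e^{-c\beta}$ for all $t\ge\beta$.*

(ii) *From any $z$, the mean hitting time of $\{V\le\delta\}$ is at most $e^{C\beta}(1+\sqrt{V(z)})$.*

### 3.2. *Proof of Proposition 5*

Sections 3.2.1 and 3.2.2 use only (A2) and consistency for $V_0$.

**3.2.1. *Blocks.*** Put

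$$t(u,u')=F\sum_{u\le i<u'}\gamma_i,\qquad S(u,u')=\sum_{u\le i<u'}\zeta_i.$$

Suppose that $u'\to\infty$ while $t(u,u')$ stays bounded. Since $n\gamma_n\to\infty$, we have $u/u'\to1$, hence $\gamma_u/\gamma_{u'}\to1$. Moreover, for every $T$, as $n\to\infty$,

$$\max\{|S(u,u')|:n\le u\le u',\ t(n,u')\le T\}\to0\quad\text{in probability}.\tag{3.5}$$

Indeed, $M_u=Q_u\prod_{n\le i<u}(1-\gamma_i)^{-1}-Q_n$ has independent increments. Over this range of $u$, $\max_uP(|M_u|\ge y)\to0$ for every $y>0$. Etemadi's inequality [3],
$$P\big(\max_u|M_u|\ge3y\big)\le3\max_uP(|M_u|\ge y),$$
gives $\max_u|Q_u|\to0$ in probability. Summing (3.1) gives (3.5).

Start from a large $n_0$, and let $n_{j+1}$ be the least $n$ with $t(n_j,n)\ge4$. Define a long and a short interval of integers by

$$I_j=[n_j,n_{j+2}),\qquad J_j=[n_j-m'_j,n_j),\qquad m'_j=\Big\lfloor\frac{x^2}{20F\gamma_{n_j}}\Big\rfloor.$$

The size of $I_j$ is $m_j\sim8/(F\gamma_{n_j})$, so $m'_j\le m_j\le x^{-3}m'_j$ for large $j$. Also $\ln j\sim\ell_{n_j}$.

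Let $\psi(t)=\max(1,2\sqrt t)$. Let $\mathscr E_j$ be the event that

$$|S(u,u')|\ge\psi(t(u,u'))-3x\quad\text{for some }n_j\le u<u'\le n_{j+2}.$$

Put

$$q_j=P(\mathscr E_j),\qquad\kappa_j=P\Big(\Big|\sum_{i\in J_j}\zeta_i\Big|>4x\Big).$$

By (3.5), $q_j\to0$.

**3.2.2. *Counting passages between the wells.***

**LEMMA 7.** *If $q_j\le C\kappa_j+b_j$ for large $j$, where $b_j\ge0$ and $\sum b_j<\infty$, then the scheme is inconsistent for $V_+$ or for $V_-$.*

**PROOF.** Suppose that it is consistent for both. The recursions

$$X^\pm_{i+1}=X_i^\pm-F\gamma_iW'(X_i^\pm)\pm\zeta_i$$

then tend to zero in probability from every starting point. For $i\ge n_0$, the map $z\mapsto z-F\gamma_iW'(z)$ is nondecreasing. Hence

$$X_i^\pm\ge y,\quad y\in[2x,1]\quad\Longrightarrow\quad X^\pm_{i+1}\ge y+F\gamma_i\pm\zeta_i.\tag{3.6}$$

Call $X^\pm$ *low* at $j$ if $X^\pm_{n_j}<2x$, and *high* at $j$ if $X^\pm_{n_j}\ge1-x$. Upcrossings and downcrossings refer to these two states of the sequence $(X^\pm_{n_j})_j$.

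*Step 1* (Downcrossings). In a downcrossing, let $u'$ be the first integer time at which $X^\pm<2x$. Let $u$ be the last earlier time at which $X^\pm\ge1-x$, and define $j$ by $n_j\le u<n_{j+1}$. Then $X^\pm_{n_j}\ge2x$, and (3.6) gives

$$X_i^\pm\ge1-x+t(u,i)\pm S(u,i),\qquad u<i\le u'.$$

If $u'\le n_{j+2}$, then $|S(u,u')|\ge1+t(u,u')-3x$. Otherwise $X^\pm_{n_{j+2}}<1-x$, so $|S(u,n_{j+2})|\ge t(u,n_{j+2})\ge4$. Now $1+t\ge\psi(t)$ for all $t$, and $t\ge\psi(t)$ for $t\ge4$. So $\mathscr E_j$ occurs in both cases.

Distinct downcrossings give distinct $j$, and $\mathscr E_j$ is independent of $X^\pm_{n_j}$. The mean total number of downcrossings of the two sequences up to index $N+1$ is therefore at most $\sum_{j\le N}\pi_jq_j$, where
$$\pi_j=P(X^+_{n_j}\ge2x)+P(X^-_{n_j}\ge2x)\to0.$$

*Step 2* (Upcrossings). Let $u=n_j-m'_j$. With probability tending to one, both sequences lie in $[-x/4,x/4]$ at times $n_{j-1}$ and $u$. Let $\nu$ be the first $i>u$ with $|S(u,i)|>4x$. The event $\{\nu\le n_j\}$ is independent of the preceding one and has probability at least $\kappa_j$.

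Suppose that both events occur. Since $(4/x)\,t(u,n_j)\le x/4$ for large $j$, induction gives $|X_i^\pm|\le9x/2$ for $u\le i<\nu$. For one of the two signs, $X_\nu^\pm\ge7x/2$.

By (3.5), with conditional probability tending to one, all increments of $S$ between $\nu$ and $n_{j+1}$ are at most $x$ in absolute value. Iterating (3.6) with $y=\min(X_i^\pm,1)$ then gives

$$X_i^\pm\ge\min\{5x/2+t(\nu,i),\,1-x\},\qquad\nu\le i\le n_{j+1}.$$

Thus, for large $j$, with probability at least $\kappa_j/2$ one of the sequences is low at $j-1$ and high at $j+1$. Each upcrossing accounts for at most two such $j$.

*Step 3* (Conclusion). Each sequence has at most one more upcrossing than downcrossings. Therefore
$$\sum_{j\le N}\kappa_j\le C+4\sum_{j\le N}\pi_jq_j.$$
Since $\pi_j\to0$, the hypothesis gives $\sum q_j<\infty$. Choose $j_1$ with $\sum_{j\ge j_1}q_j<1$.

Every map $z\mapsto z-F\gamma_iW'(z)$ is onto, because it is continuous, and odd and unbounded outside $[-2,2]$. For each realization of the noise, the starting points for which $X^+_{n_{j_1}}>1$ thus form a nonempty open set. Hence, from some rational starting point, $X^+$ is high at $j_1$ with positive probability. Independently of this, with positive probability no $\mathscr E_j$ with $j\ge j_1$ occurs. By Step 1, $X^+$ is then never low again, which contradicts consistency. □

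**3.2.3. *Moving the jumps closer together.***

**LEMMA 8.** *Let $Y_1,\dots,Y_m$ be i.i.d. and nonnegative, with $\theta=P(Y_1>0)$ and partial sums $T_k$. Let $1\le m'\le m\le Dm'$, $y>0$ and $\kappa=P(T_{m'}>y)$. Then*

$$P(T_m>5y)\le(D+1)\kappa+\big(\kappa^{1/2}e^{Dm\theta}+2^m\theta^{m'/2}\big)^3.$$

**PROOF.** We first use the stopping argument of Hoffmann-Jørgensen. If all $Y_i\le y$ and $T_m>5y$, then the sum gains more than $y$ three times in succession. By the strong Markov property,

$$P(T_m>5y)\le P(\max_iY_i>y)+P(T_m>y)^3.$$

The first term is at most $(D+1)\kappa$.

Let $N$ be the number of nonzero $Y_i$. Given $N$ and the list of nonzero values, their positions form a uniformly distributed subset. If $N\le m'/2$, they all lie in $\{1,\dots,m'\}$ with probability at least $(2D)^{-N}$. Thus $\kappa\ge E[(2D)^{-N};\,T_m>y,\ N\le m'/2]$, and the Cauchy–Schwarz inequality gives

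$$P(T_m>y,\ N\le m'/2)^2\le\kappa\,E(2D)^N\le\kappa e^{2Dm\theta}.$$

Finally, $P(N>m'/2)\le2^m\theta^{m'/2}$. □

**3.2.4. *Comparison of $q_j$ and $\kappa_j$.*** Choose $0<\delta<1/12$ so that $\rho'=\rho(1+2\delta)$ satisfies

$$(1+\delta)(\rho'+2\delta^2)\le(1-5\delta)^2.\tag{3.7}$$

Then choose $x<1/200$ with $Kx\le\delta^2$ and $110\,x\ln(1/x)\le\delta^2$. In particular, $28x<\delta$.

By Lemma 7, it suffices to prove that $q_j\le C\kappa_j+j^{-1-\delta/2}$ for large $j$. If this fails, there is a subsequence along which

$$q_j>j^{-1-\delta/2},\qquad\kappa_j=o(q_j).$$

We work far along this subsequence and drop the index $j$. Write $n=n_j$, $\gamma=\gamma_n$, $\ell=\ell_n$, and

$$h=\ln(1/q),\qquad a=\delta^2/h,\qquad r=\ell^{-1/2},\qquad b=\max(a,r).$$

Then $h\to\infty$ and $h\le(1+\delta)\ell$. The level $a$, which will separate small jumps from large ones, depends on the unknown probability $q$.

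Let $\zeta_i^{(s)}$ be $\zeta_i$ clipped to $[-s,s]$. By (3.2),

$$E\min(\zeta_i^2,s^2)\le2KF\gamma s^2\qquad(s\ge r,\ i\in I\cup J).\tag{3.8}$$

So the number of $i\in I\cup J$ with $|\zeta_i|>r$ has bounded mean. Together with (3.5), this gives

$$\sum_{i\in I\cup J}|\zeta_i|1_{\{|\zeta_i|>r\}}\to0\quad\text{in probability}.\tag{3.9}$$

*Step 1* (A lower bound for $\kappa$). Since $(|z|-a/2)^+\le z^2/(2a)$, (3.8) gives

$$E\sum_{i\in J}(|\zeta_i|-a/2)^+1_{\{|\zeta_i|\le r\}}\le\frac{Kx^2h}{20\delta^2\ell}\le\frac x{10}.$$

By Markov's inequality, (3.5) and (3.9), the event $\{\sum_J\min(\pm\zeta_i,a/2)\ge-x\}$ has probability at least $\frac12$, for either sign.

This event and $\{\sum_J(\pm\zeta_i-a/2)^+>5x\}$ are both increasing in the independent variables $\pm\zeta_i$. By Harris's inequality they are positively correlated, and together they imply $\pm\sum_J\zeta_i>4x$. As $\sigma_i\ge\sigma_n$ on $J$, we obtain

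$$P\Big(\sum_{i=1}^{m'}(\pm\sigma_n\xi_i^e-a/2)^+>5x\Big)\le2\kappa=o(q).\tag{3.10}$$

*Step 2* (Large jumps are few). Put $\theta_\pm=P(\pm\zeta_n>a)$. We claim that

$$m'\theta_\pm\le x^{10}h,\qquad\text{and hence}\qquad m\theta_\pm\le x^7h.\tag{3.11}$$

Under (b), Chebyshev's inequality gives $m'\theta_\pm=o(h^2/\ln n)=o(h)$.

Under (a), suppose that the claim fails infinitely often for one sign. Let $k=\lfloor10x/a\rfloor+1$, so that $k\sim10xh/\delta^2=o(m')$. Take $k$ disjoint groups of $\lfloor m'/k\rfloor$ indices in $\{1,\dots,m'\}$. We have $\theta_\pm\lfloor m'/k\rfloor\ge2x^{10}$. Each group therefore contains an $i$ with $\pm\sigma_n\xi^e_i>a$ with probability at least $x^{10}$. As $ka/2>5x$, the probability in (3.10) is at least $x^{10k}\ge e^{-h}=q$, a contradiction.

*Step 3* (Means of the clipped variables). By (3.8), $\sum_I\operatorname{Var}\zeta_i^{(b)}\to0$. By (3.5) and (3.9), the sums of the $\zeta_i^{(b)}$ over subintervals of $I$ tend to zero in probability, uniformly in the subinterval. Their means therefore tend to zero uniformly.

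If $a<b$, then $b=r$. The Cauchy–Schwarz inequality, (3.8) and (3.11) then give

$$\sum_IE|\zeta_i^{(b)}-\zeta_i^{(a)}|\le\big(2KF\gamma mr^2\cdot2x^7h\big)^{1/2}\le(40Kx^7)^{1/2}\le\delta/2.$$

In all cases, $|\sum E\zeta_i^{(a)}|\le\delta$ over every subinterval of $I$.

*Step 4* (Fluctuations of the clipped variables). For $i\in I$,
$$\operatorname{Var}\zeta_i^{(a)}\le2\rho'F\gamma_i/h.$$
If $a\le\ell^{-7/8}$, this follows from (3.3) and $\sigma_i\le\sigma_n$. Otherwise $h<\ell^{7/8}$, so $hb^2\to0$, and it follows from (3.8).

Let $\bar S(u,u')$ be the sum of the centered variables $\zeta_i^{(a)}-E\zeta_i^{(a)}$ over $u\le i<u'$. They are bounded by $2a$, so Bernstein's maximal inequality gives

$$P\Big(\max_{u\le i\le u'}|\bar S(u,i)|\ge y\Big)\le2\exp\Big(-\frac{hy^2}{4\rho't(u,u')+2\delta^2y}\Big).$$

Divide $I$ into a bounded number of cells of $t$-length at most $\delta^3$. Apply the inequality to each cell with $y=\delta$; the bound is at most $2q^2$. Apply it also to each pair $u<u'$ of grid points with $y=(1-5\delta)\psi(t(u,u'))$. Since $4t\le\psi(t)^2$ and $\psi\ge1$, (3.7) shows that the bound is at most $2q^{1+\delta}$.

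The function $\psi$ is $2$-Lipschitz. Hence, outside an event of probability $O(q^{1+\delta})$,

$$|\bar S(u,u')|\le\psi(t(u,u'))+2\delta^3-5\delta+2\delta\le\psi(t(u,u'))-2\delta$$

on every subinterval of $I$. By Step 3, $\mathscr E$ can then occur only if the parts removed by clipping contribute at least $\delta-3x>25x$. As $\sigma_i\le\sigma_n$ on $I$,

$$q\le O(q^{1+\delta})+\sum_\pm P\Big(\sum_{i=1}^m(\pm\sigma_n\xi^e_i-a)^+>25x\Big).\tag{3.12}$$

*Step 5* (Conclusion). Apply Lemma 8 with $Y_i=(\pm\sigma_n\xi^e_i-a)^+$, $y=5x$ and $D=x^{-3}$. By (3.10), $P(T_{m'}>y)=o(q)$. By (3.11), $e^{Dm\theta_\pm}\le q^{-1/12}$. Moreover,

$$2^m\theta_\pm^{m'/2}\le(4^D\theta_\pm)^{m'/2}\le q.$$

Under (a), the last inequality holds because $m'/h\to\infty$ and $\theta_\pm\le h/m'$. Under (b), Chebyshev's inequality gives
$$\theta_\pm=o\big((\gamma\ln n)n^{-\epsilon\gamma}\big)=o(n^{-\epsilon\gamma/2}),$$
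and $n^{-\epsilon\gamma m'/4}\le n^{-2}\le q$ by the condition on $\epsilon$.

Each probability in (3.12) is therefore at most $o(q)+(q^{5/12}+q)^3=o(q)$. Thus $q=o(q)$, a contradiction. □

### 3.3. *Proof of Proposition 6*

We adapt the analysis of invariant measures by Freidlin and Wentzell [4, Chapter 6]. The point is that forcing $A_t=1$ during $O(1/\gamma)$ steps costs only a factor $e^{-o(\beta)}$.

All estimates below hold when $\gamma$ and $\ln(1/(p\gamma))/(\gamma\beta)$ are small enough, and $o(\cdot)$ refers to these two quantities tending to zero. In that limit $\gamma\beta\to\infty$. We write $\mathsf P$ for the kernel of (3.4), and $L$ for the Lipschitz constant of $\nabla V$.

**3.3.1. *Lyapunov functions and paths.*** Since $\|\nabla V\|^2\le2LV$, the function $U=\sqrt V$ is Lipschitz. For $\gamma\le1/L$, a gradient step lowers $V$ by at least $\gamma\|\nabla V\|^2/2$. Hence (A1)(ii) gives

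$$U(z-\gamma\nabla V(z)+y)\le(1-c\gamma)U(z)+C\gamma+C\|y\|.\tag{3.13}$$

Taylor's formula also gives

$$V(z-\gamma\nabla V(z)+y)-V(z)\le-\gamma(1-L\gamma)\|\nabla V(z)\|^2+\langle\nabla V(z),y\rangle+L\|y\|^2.$$

Fix $0<\vartheta<1$ and put $f=e^{\vartheta\beta V}$. Given $A_1$, the noise is Gaussian with covariance at most $(2\gamma/\beta)I$. Integrating, we get

$$\frac{\mathsf Pf}f\le(1-4L\gamma)^{-d/2}\exp\Big[-\vartheta\gamma\beta\|\nabla V\|^2\Big(1-L\gamma-\frac{\vartheta}{1-4L\gamma}\Big)\Big]\le2e^{-c_\vartheta\gamma\beta\|\nabla V\|^2}.\tag{3.14}$$

For a continuous, piecewise $C^2$ path $\phi$ on $[0,T]$, define its action by $\mathscr S(\phi)=\frac14\int_0^T\|\dot\phi+\nabla V(\phi)\|^2$. Let $N=\lfloor T/\gamma\rfloor$. The density of $\mathsf P^N$ satisfies

$$\mathsf p^N(\phi(0),\phi(T))\ge\exp[-\beta(\mathscr S(\phi)+o(1))].\tag{3.15}$$

This is uniform over paths with a given $T$, a bounded number of pieces, and bounded $\phi,\dot\phi,\ddot\phi$.

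To prove it, put $y_k=\phi(kT/N)$, $d_k=y_{k+1}-y_k+\gamma\nabla V(y_k)$ and $s=\sqrt{\gamma/\beta}$. Then $\|d_k\|=O(\gamma)$ and $\sum\|d_k\|^2/(4\gamma)=\mathscr S(\phi)+o(1)$. Between the balls of radius $s$ around $y_k$ and $y_{k+1}$, the transition density is at least

$$p\,(4\pi s^2)^{-d/2}\exp[-(\|d_k\|+3s)^2/(4s^2)].$$

Integrate over the intermediate balls. The error in the exponent is $O(1/s+N+N\ln(1/p))=o(\beta)$, which proves (3.15).

**3.3.2. *The invariant measure.*** The chain is Feller. By (3.14), it has an invariant probability $\mu$, and $\mu(f)<\infty$.

**LEMMA 9.** *For every $\eta>0$, there is a neighborhood of $\operatorname{Argmin}V$, depending only on $V$ and $\eta$, on which the density of $\mu$ is eventually at least $e^{-\eta\beta}$. Moreover, eventually $\mu(e^{\beta V/2})\le e^{\eta\beta}$.*

**PROOF.** It suffices to obtain both bounds for small $\eta$, with $C\eta$ in place of $\eta$ and $C$ depending only on $V$.

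Surround the critical points $z_i$ by small disjoint closed balls $B_i$, with union $B$. Choose them so that $|V-V(z_i)|\le\eta$ on $B_i$, and so that any segment in $B_i$, run in unit time, has action at most $\eta$. Set
$$g_i=V(z_i)+\beta^{-1}\ln\mu(B_i).$$
Take $\vartheta=1-\eta$. By (3.14), $\mathsf Pf\le f/2$ outside $B$, and $\mathsf Pf\le2f$ on $B$. Hence

$$1\le\mu(f)\le4\int_Bf\,d\mu\le4\sum_ie^{\beta(g_i+\eta)}.\tag{3.16}$$

In particular, $\max_i g_i\ge-2\eta$.

Split the critical points into two nonempty sets $\mathscr A$ and $\mathscr B$, and write $B_{\mathscr A}$, $B_{\mathscr B}$ for the corresponding unions of balls. Let $h$ be the infimum of $\max V$ over continuous paths from $\mathscr A$ to $\mathscr B$. In the stationary chain, passages from $B_{\mathscr A}$ to $B_{\mathscr B}$ alternate with passages back. The two kinds therefore have the same mean frequency, which we bound from both sides.

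*Step 1* (From $\mathscr A$ to $\mathscr B$). Take a connecting path on which $V\le h+\eta$. The gradient flow from each of its points converges to a critical point. By connectedness, the path contains arbitrarily close points $y$ and $y'$ that flow to some $z_i\in\mathscr A$ and some $z_k\in\mathscr B$, respectively.

Follow the reversed flow from $B_i$ up to $y$; the action equals the increase of $V$. Cross to $y'$ at unit speed, with action at most $\eta$. Then follow the flow down into $B_k$, with zero action. Add a segment at each end and use (3.15). For some $N=O(1/\gamma)$, this gives

$$\mathsf P^N(z,B_k)\ge e^{-\beta(h-V(z_i)+6\eta)},\qquad z\in B_i.$$

Since $N=e^{o(\beta)}$, the frequency is at least $\exp[\beta(\min_{\mathscr A}g-h-7\eta)]$.

*Step 2* (From $\mathscr B$ to $\mathscr A$). Each passage ends with an excursion from some $B_k\subset B_{\mathscr B}$ to $B_{\mathscr A}$ that avoids $B$ in between. Its polygonal line, extended by two radii, joins $\mathscr B$ to $\mathscr A$ and so reaches level $h$. Therefore either some vertex has $V\ge h-2\eta$, or some noise increment exceeds $\eta$ in norm. Indeed, otherwise every edge has length at most $C\gamma+\eta$, and $V<h$ on the whole line.

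Noise increments exceeding $\eta$ have frequency at most $Ce^{-c\eta^2\beta/\gamma}$. For the other case, $f(X_t)$, stopped on returning to $B$, is a supermartingale from time $1$. So an excursion from $B_k$ reaches level $h-2\eta$ with probability at most $2e^{-\vartheta\beta(h-V(z_k)-3\eta)}$. The frequency is thus at most
$$\exp\big[\beta\big(\max_{\mathscr B}g-h+C\eta\big)\big]+Ce^{-c\eta^2\beta/\gamma}.$$

*Step 3.* If $\min_{\mathscr A}g\ge-1$, the last term is negligible compared with the bound of Step 1. We then get $\max_{\mathscr B}g\ge\min_{\mathscr A}g-C\eta$. Apply this successively with $\mathscr A$ corresponding to the largest $g_i$, the two largest, and so on. It follows that $\max g_i-\min g_i\le C\eta$.

At a global minimizer, $g_i\le0$. Hence $|g_i|\le C\eta$ for all $i$. Now (3.16) gives the bound on $\mu(e^{\beta V/2})$. At a global minimizer we also have $\mu(B_i)\ge e^{-C\eta\beta}$. Invariance and (3.15), applied to segments in $B_i$, give the bound on the density. □

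**3.3.3. *Proof of part* (i).** Apply Lemma 9 with $\eta=\delta/10$. Choose $0<\delta'<\delta$ so that $\{V\le\delta'\}$ lies in the resulting neighborhood. Now take $f=e^{\beta V/2}$. By (3.14), $\mathsf Pf\le f/2+2e^{\beta\delta'/4}$ on $\{V\le2\delta\}$. If $\tau_0$ is the exit time from this set, then

$$E_z[f(X_t);\,\tau_0\ge t]\le2^{-t}e^{\beta\delta/2}+4e^{\beta\delta'/4}.$$

Put $t_1=\lceil3\beta/p\rceil=e^{o(\beta)}$. Use Markov's inequality and sum over $t\le t_1$. Outside an event of probability $e^{-\beta\delta'/5}$,

$$V(X_t)\le2\delta\quad(t\le t_1),\qquad V(X_t)\le\delta'\quad(\beta\le t\le t_1).$$

This settles the times $t\le t_1$.

Let $\tau$ be the first $t\ge\beta$ with $A_t=1$; then $P(\tau>t_1)\le e^{-\beta}$. Given $\tau$, the density of $X_\tau$ is at most $(\beta/\gamma)^{d/2}\le e^{\eta\beta}$. Its law, restricted to $\{V\le\delta'\}$, is therefore dominated by $e^{2\eta\beta}\mu$. The kernel preserves this domination. For $t>t_1$, we obtain

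$$P_z(V(X_t)>\delta)\le e^{-\beta\delta'/5}+e^{-\beta}+e^{2\eta\beta}\mu(V>\delta).$$

By Lemma 9, the last term is at most $e^{-\beta\delta/5}$.

**3.3.4. *Proof of part* (ii).** Let $N=\lfloor1/\gamma\rfloor$. Since $\sqrt{\gamma/\beta}\le\gamma$, iterating (3.13) gives $\mathsf P^NU\le U-1+C1_{\mathscr K}$ for a fixed compact set $\mathscr K$. By (3.15) for segments, $\mathsf P^N(z,\{V\le\delta\})\ge e^{-C\beta}$ on $\mathscr K$. Hence

$$1\le U-\mathsf P^NU+Ce^{C\beta}\,\mathsf P^N(\cdot,\{V\le\delta\}).$$

Sum this along the chain $(X_{kN})_k$ until it enters $\{V\le\delta\}$, and take expectations. Its mean entrance time is at most $U(z)+Ce^{C\beta}$. Since $N=e^{o(\beta)}$, part (ii) follows. □

### 3.4. *Proof of Theorem 1*

For $V=V_0$, the vector $Z_n$ is the sum of a deterministic term and

$$\sum_{i<n}a_{n,i}\xi_{i+1},\qquad a_{n,i}=\sigma_i\prod_{i<l<n}(1-\gamma_l).\tag{3.17}$$

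For large $n$, the last $\lfloor1/\gamma_n\rfloor$ weights are at least $\sigma_n/3$.

**3.4.1. *Proof of part* (i).** If (i) fails, there is $0<g<H$ such that, for large $n$,

$$P\big(\sqrt{\ell_n}\,|Q_n-y_n|\le y\big)\ge P(|\mathscr N(0,g)|\le y).\tag{3.18}$$

Choose $g<g'<F<H$ and $\rho=g'/F$. We prove (3.2), for some $K$, and (3.3). Proposition 5(a) then contradicts consistency on $\mathscr V_H$.

*Step 1* (Two simple cases). There is nothing to prove if $\xi_1^e=0$ almost surely. Suppose next that $\xi^e_1$ is square integrable with nonzero mean. By Abel summation and (3.5), $\sigma_n\sum\xi^e_{i+1}\to0$ in probability, where the sum runs over the last $\lfloor1/\gamma_n\rfloor$ indices before $n$. The law of large numbers gives $\sigma_n=o(\gamma_n)$. So $E\zeta_n^2=o(\gamma_n/\ell_n)$, which suffices.

In the remaining cases, $\xi^e_1$ is nondegenerate, and is either centered or not square integrable. Consequently,

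$$\operatorname{Var}\big(\xi_1^e\bigm||\xi_1^e|\le M\big)\sim E[(\xi_1^e)^2;\,|\xi_1^e|\le M]\qquad(M\to\infty).\tag{3.19}$$

*Step 2* [Proof of (3.2)]. For independent real variables $Y_i$ with symmetrizations $\tilde Y_i$, Esseen's inequality ([2]; see [13, Chapter 2]) states that

$$\sup_zP\Big(z\le\sum Y_i\le z+s\Big)\le Cs\Big(\sum E\min(\tilde Y_i^2,s^2)\Big)^{-1/2}.$$

With (3.17) and (3.18), it gives $E\min(\ell_n\tilde\zeta_n^2,1)\le C\gamma_n$.

If $m$ is a median of $\xi_1^e$, then $P(|\xi^e_1-m|\ge s)\le2P(|\tilde\xi^e_1|\ge s)$. By nondegeneracy, $\min(m^2,M^2)\le CE\min((\tilde\xi_1^e)^2,M^2)$ for all $M>0$. The symmetrization can therefore be removed, and (3.2) follows. It implies $\sigma_n^2=O(\gamma_n/\ell_n)$.

*Step 3* [Proof of (3.3)]. Suppose that (3.3) fails along a subsequence. Fix $T$, and consider the last $\lfloor T/\gamma_n\rfloor$ indices $i<n$. Put $s=\ell_n^{-3/4}$. By Step 2, uniformly in these indices,

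$$P(|\zeta_i|>s)=O(\gamma_n\ell_n^{1/2})\to0,\qquad s/\sigma_i\to\infty.$$

Since $\sigma_i\ge\sigma_n$,

$$E[\zeta_i^2;\,|\zeta_i|\le s]\ge E\min(\zeta_n^2,\ell_n^{-7/4})-\ell_n^{-7/4}P(|\zeta_i|>s)\ge(2g'-o(1))\gamma_n/\ell_n.$$

Condition on the set of these indices for which $|\zeta_i|\le s$, and on the values of all the other $\zeta_i$. This set omits a proportion of the indices that tends to zero in probability. Conditionally, $\sqrt{\ell_n}Q_n$ is a constant plus a sum of independent terms bounded by $\ell_n^{-1/4}$. By (3.19), its conditional variance is at least $g'(1-e^{-2T})-o_P(1)$.

The Berry–Esseen theorem now bounds the upper limit of the left side of (3.18), along the subsequence, by $P(|\mathscr N(0,g'(1-e^{-2T}))|\le y)$. For large $T$, this contradicts (3.18).

**3.4.2. *Proof of parts* (ii) *and* (iii).** If $E\|\xi_1\|^2=\infty$, then $EV_0(Z_n)=\infty$ for $n\ge1$. Otherwise, let $\Sigma$ be the covariance of $\xi_1$. Let $\lambda$ be its least eigenvalue, with unit eigenvector $e$. Put $c_{n,i}=\sqrt{\ell_n}\,a_{n,i}$ and $s_n^2=\sum_ic_{n,i}^2$.

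For fixed $i$, $c_{n,i}\to0$. For large $i$, $c_{n,i-1}\ge(1-\gamma_i)c_{n,i}\ge0$. It follows that $\max_i|c_{n,i}|=o(1+s_n)$. By Lindeberg's theorem,

$$\sqrt{\ell_n}\,(Z_n-EZ_n)/s_n\Rightarrow\mathscr N(0,\Sigma)$$

along any subsequence on which $s_n$ stays away from zero. Part (i), with $y_n=E\langle e,Z_n\rangle$, therefore forces $\limsup\lambda s_n^2\ge H$.

Part (ii) follows because $2\ell_nEV_0(Z_n)\ge d\lambda s_n^2$. For (iii), take a subsequence realizing the upper limit. Since $\Sigma\ge\lambda I>0$, the convergence above is uniform over balls. By Anderson's inequality, a centered Gaussian law gives a ball of fixed radius its largest mass when the ball is centered at zero. Along the subsequence,

$$\limsup P(\ell_n\|Z_n\|^2\le Hy)\le P(\|\mathscr N(0,\Sigma)\|^2\le\lambda y)\le P(\chi^2(d)\le y).\qquad□$$

### 3.5. *Proof of Theorem 2*

Fix a unit vector $e$. If $\xi^e_1$ were constant, (3.5) would give $q_j=0$ for large $j$, and Lemma 7 would contradict consistency. So $\xi^e_1$ is nondegenerate. Its characteristic function is then bounded in modulus by $e^{-cs^2}$ for $|s|\le s_0$, for some $s_0>0$.

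Put $b_n^2=\sum_ia_{n,i}^2$. The characteristic function of $Q_n/b_n$ at $s_0$ has modulus at most $e^{-cs_0^2}<1$. Hence no subsequence of $Q_n/b_n$ tends to zero in probability.

Suppose that $n^{\epsilon\gamma_n}(\ln n)V_0(Z_n)\to0$ in probability. Then $n^{\epsilon\gamma_n}(\ln n)\,b_n^2\to0$. Since $b_n^2\ge\sigma_n^2/(10\gamma_n)$ for large $n$,

$$E\zeta_n^2=o(\gamma_nn^{-\epsilon\gamma_n}/\ln n).$$

Thus (3.2) and (3.3) hold with $K=1$, $\rho=\frac12$ and any $F>0$. Take the corresponding $x$, and $F=\epsilon x^2/200$. Proposition 5(b) contradicts consistency. □

### 3.6. *Proof of Theorem 3*

**3.6.1. *Definition of the scheme.*** Call $[2^i,2^{i+1})$ *block* $i$, and let $\Gamma(i)$ be the step size on it. By (A3), $i^b\le i\Gamma(i)\le i$ for some $b>0$ and all large $i$. Put

$$\omega(i)=\sqrt{i\Gamma(i)}+\max_{2^i\le n<2^{i+1}}\log_2w(n),\qquad\varepsilon(l)=\sup_{i\ge l}\frac{\omega(i)}{i\Gamma(i)}.$$

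Then $\varepsilon(l)$ decreases to zero. Take $m_1=4$ and a large integer $l_1$, and define

$$l_{k+1}=\min\{l>l_k:\ l\Gamma(l)\ge m_k^2l_k\},$$
$$m_{k+1}=\min\{2m_k,\,(3\varepsilon(l_{k+1}))^{-1/4}\},\qquad u_k=l_k/m_k^2.$$

The sequence $(m_k)$ is nondecreasing and tends to infinity. Also $l_{k+1}\ge m_k^2l_k$ and $u_{k+1}\ge4u_k$.

By the minimality of $l_{k+1}$ and the monotonicity of $\Gamma$,

$$i\Gamma(i)\le3m_k^2l_k,\quad\text{hence}\quad\omega(i)\le u_k,\qquad l_k\le i\le2l_{k+1}.\tag{3.20}$$

In particular, $u_k\ge l_{k+1}^{b/2}$. Thus $m_k$, $l_{k+1}$ and $1/\Gamma(2l_{k+1})$ are bounded by a fixed power of $u_k$.

Let $u(\cdot)$ be the continuous function equal to $u_1$ up to $2l_1$, equal to $u_k$ on $[2l_k,l_{k+1}]$, and affine on $[l_{k+1},2l_{k+1}]$. On block $i$, set

$$\sigma_n=\gamma_n2^{-u(i)},\qquad\text{so that}\qquad v(n)=4^{u(i)}/\gamma_n.$$

Set also $\sigma_0=\gamma_02^{-u_1}$. The slope of $u$ on $[l_{k+1},2l_{k+1}]$ lies in $[0,m_{k+1}^{-2}]$, so $v$ is nondecreasing and slowly varying. By (3.20), $v(n)\ge4^{\omega(i)}$ for large $n$. This proves (ii), and shows that $v(n)$ grows faster than every power of $\ln n$.

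For $k\ge1$, put
$$R_k=2^{u_k}\sqrt{2/(m_kl_k)},\qquad p_k=2^{-3l_k}.$$
For large $l_1$, we have $1<R_1<R_2<\cdots$ and $\sum p_kR_k^2<1$. Let $R$ equal $R_k$ with probability $p_k$, and $R_0$ otherwise, where $R_0\in(0,1)$ is chosen so that $ER^2=1$. Let $\xi_1=RG$, with $G$ independent of $R$ and of law $\mathscr N(0,I)$. Since $u_k=o(l_k)$, all moments are finite. This proves (i).

**3.6.2. *Localization near the global minima.*** Fix $V\in\mathscr V$ and $Z_0$. Since $\sigma_n\le\gamma_n$, (3.13) and Minkowski's inequality in $L^4$ give

$$\sup_nE\,V(Z_n)^2<\infty.\tag{3.21}$$

We show that, for every small $\delta>0$ and every $M$,

$$P(V(Z_n)>2\delta)=O(v(n)^{-M}).\tag{3.22}$$

Let *period* $k$ consist of the blocks $2l_k\le i<2l_{k+1}$. Let $\Omega_k$ be the event that no value of $R$ larger than $R_k$ is drawn during this period. Then $P(\Omega_k^c)\le2^{1-l_{k+1}}$.

Given $\Omega_k$, on a block $i$ of period $k$ the algorithm is the chain (3.4), with

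$$\gamma=\Gamma(i),\qquad A=R/R_k,\qquad p\ge p_k,\qquad\beta=\beta_i=\frac{m_kl_k4^{u(i)-u_k}}{\Gamma(i)}.$$

Here $\ln(1/(p\gamma))=O(l_k)=o(\gamma\beta_i)$, so Proposition 6 applies for large $k$. Since $u(i)\le i/16$, we have $\beta_i\le2^{i-1}$ for large $i$. The definition of $l_{k+1}$ and (3.20) also give

$$\beta_{l_{k+1}}\le\frac{l_{k+1}}{m_k},\qquad\beta_i\ge\frac{l_{k+1}}{3m_k}\quad\text{for all }i\ge l_{k+1}.$$

Condition on $\Omega_k\cap\Omega_{k+1}$. By Proposition 6(ii) and (3.21), the algorithm visits $\{V\le\delta\}$ during the first half of block $l_{k+1}$, except with probability $Ce^{Cl_{k+1}/m_k}2^{-l_{k+1}}$.

Apply Proposition 6(i) from that visit to the end of the block, and then on each following block. Each of these stretches lasts at least $\beta_i$ steps. So if it starts in $\{V\le\delta\}$, it ends there except with probability $e^{-c\beta_i}$. Removing the conditioning, we find that for $n$ in a block $i$ with $l_{k+1}<i\le l_{k+2}$,

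$$P(V(Z_n)>2\delta)\le Cl_{k+2}\exp(-cl_{k+1}/m_k)\le Cl_{k+2}\exp(-cm_{k+1}u_{k+1}).$$

For these $n$, both $\ln v(n)$ and $\ln l_{k+2}$ are $O(u_{k+1})$. Since $m_{k+1}\to\infty$, (3.22) follows.

**3.6.3. *Fluctuations.*** Choose $r,\lambda>0$ such that the closed balls of radius $r$ around the global minimizers are disjoint and $D^2V\ge\lambda I$ on them. Choose $\delta$ so that $\{V\le2\delta\}$ lies within distance $r/2$ of $\operatorname{Argmin}V$.

Put $n'=n-\lceil(\ln n)^3\rceil$ and $v=v(n)$. Uniformly on $[n',n]$, we have $\gamma_i\sim\gamma_n$ and $\sigma_i^2\sim\gamma_i/v$. Over each half of this interval, the steps sum to at least $(\ln n)^2$.

Let $z^*$ be a global minimizer, with Hessian $D$. Put $\varphi(y)=\nabla V(z^*+y)$ for $\|y\|\le r$, and $\varphi(y)=Dy$ otherwise. Then $\|y-\gamma_i\varphi(y)\|\le(1-\lambda\gamma_i)\|y\|$ for all $y$. Consider

$$Y_{i+1}=Y_i-\gamma_i\varphi(Y_i)+\sigma_i\xi_{i+1},\qquad\|Y_{n'}\|\le r/2.$$

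The following estimates are uniform in $Y_{n'}$. Expanding the fourth power gives

$$E\|Y_{i+1}\|^4\le(1-\lambda\gamma_i)E\|Y_i\|^4+C\gamma_iv^{-2}.$$

Thus $E\|Y_i\|^4$ is bounded on $[n',n]$, and is $O(v^{-2})$ on its second half.

With $\Phi_i=\prod_{i<l<n}(I-\gamma_lD)$, we have

$$Y_n=\Phi_{n'-1}Y_{n'}+\sum_{n'\le i<n}\gamma_i\Phi_i\big(DY_i-\varphi(Y_i)\big)+\sum_{n'\le i<n}\sigma_i\Phi_i\xi_{i+1}.$$

For each $\eta>0$, $\|Dy-\varphi(y)\|\le\eta\|y\|+C_\eta\|y\|^2$. Also $\|\Phi_i\|\le Ce^{-\lambda(\ln n)^2}$ on the first half of the interval. So the first two terms are $o(v^{-1/2})$ in $L^1$.

The last term, multiplied by $\sqrt v$, satisfies Lyapunov's condition, and its covariance tends to $\int_0^\infty e^{-2sD}ds=(2D)^{-1}$. Therefore $\sqrt v\,Y_n\Rightarrow\mathscr N(0,(2D)^{-1})$, and

$$4vV(z^*+Y_n)\Rightarrow\chi^2(d).$$

These variables are bounded in $L^2$, so their means tend to $d$.

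It remains to return to $Z_n$. By (3.22), outside an event of probability $O(v^{-M})$, $Z_{n'}$ is within $r/2$ of some $z^*$. Start $Y$ from $Z_{n'}-z^*$. If $\|\sigma_i\xi_{i+1}\|\le\lambda\gamma_ir/2$ throughout $[n',n)$, then $\|Y_i\|\le r/2$ throughout, and $Z_n=z^*+Y_n$.

Since $\sigma_i/\gamma_i\le v^{-1/3}$ and $\xi_1$ has all moments, this condition fails with probability $O(v^{-M})$ for every $M$. By (3.21) and the Cauchy–Schwarz inequality, the exceptional events contribute $o(1)$ to $vE\,V(Z_n)$. This proves (iii). □

### 3.7. *Proof of Corollary 4*

The positive assertion in (i) is Theorem 3. Given $w(n)=n^{o(1)}$, choose steps satisfying (A3) that decrease so slowly that $\ln w(n)=o(\gamma_n\ln n)$. This gives the positive assertion in (ii).

A scheme attaining a sequence $w(n)\to\infty$ is consistent for every $V\in\mathscr V$. Its noise is square integrable, since $EV_0(Z_n)<\infty$. By Theorem 2, $n^{\epsilon\gamma_n/2}(\ln n)/w(n)$ cannot tend to zero. This excludes $w(n)=n^\epsilon$ under (A2), and $w(n)=n^{\epsilon\gamma_n}$ under (A3). □

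## REFERENCES

[1] ENGQUIST, B., REN, K. and YANG, Y. (2022). An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv:2204.05923.

[2] ESSEEN, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9** 290–308.

[3] ETEMADI, N. (1985). On some classical results in probability theory. *Sankhyā Ser. A* **47** 215–221.

[4] FREIDLIN, M. I. and WENTZELL, A. D. (1984). *Random Perturbations of Dynamical Systems.* Springer, New York.

[5] GELFAND, S. B. and MITTER, S. K. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* **29** 999–1018.

[6] HAJEK, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* **13** 311–329.

[7] HOLLEY, R. A., KUSUOKA, S. and STROOCK, D. W. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* **83** 333–347.

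[8] HWANG, C. R. and SHEU, S. J. (1990). Large-time behavior of perturbed diffusion Markov processes with applications to the second eigenvalue problem for Fokker–Planck operators and simulated annealing. *Acta Appl. Math.* **19** 253–295.

[9] IMKELLER, P., PAVLYUKEVICH, I. and WETZEL, T. (2009). First exit times for Lévy-driven diffusions with exponentially light jumps. *Ann. Probab.* **37** 530–564.

[10] KONTOYIANNIS, I. and MEYN, S. (2026). Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196.

[11] PAVLYUKEVICH, I. (2007). Cooling down Lévy flights. arXiv:cond-mat/0701651.

[12] PELLETIER, M. (1998). Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. *Ann. Appl. Probab.* **8** 10–44.

[13] PETROV, V. V. (1995). *Limit Theorems of Probability Theory.* Oxford Univ. Press.

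[14] RUBENTHALER, S., RYDÉN, T. and WIKTORSSON, M. (2006). Fast simulated annealing in $\mathbb R^d$ and an application to maximum likelihood estimation. arXiv:math/0609353.

[15] TANG, W., WU, Y. and ZHOU, X. Y. (2024). Discrete-time simulated annealing: a convergence analysis via the Eyring–Kramers law. *Numer. Algebra Control Optim.* **14**.

[16] WANG, X., OH, S. and RHEE, C.-H. (2022). Eliminating sharp minima from SGD with truncated heavy-tailed noise. In *International Conference on Learning Representations.*

[17] WANG, Y. and ZHU, L. (2026). Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.
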